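\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title[Best decay rate for 4NLS]{The best decay rate for the locally damped biharmonic Schr\"odinger equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capistrano--Filho and Cavalcante proved that a time-independent damping $ia(x)^2u$ on any nonempty open subset $\omega$ of the circle stabilizes the cubic fourth order Schr\"odinger equation exponentially, on bounded sets of $L^2$. We study how large the exponent can be made when $a\in L^\infty$ vanishes outside $\omega$. The size of $a$ is unrestricted, and the prefactor may depend on $a$ and on the size of the data. The best exponent is finite unless $\omega$ is dense. For one arc of length $\eps\to0$ it equals $(c_*+o(1))\eps$, with an explicit constant $c_*\approx0.372$. For $n\geq2$ freely placed arcs of total length $\eps\leq\pi$ it has exact order $n^4$, uniformly in $\eps$. If the arcs shrink to prescribed points, it tends to zero for almost every pair of points and stays bounded below for almost every triple. For the linear second order equation, in contrast, it tends to zero with $\eps$ for every fixed number of arcs.
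\end{abstract}
\maketitle

\section{Introduction}

\subsection{Presentation of the model}
The cubic fourth order Schr\"odinger equation (4NLS) goes back to the work of Karpman and Shagalov \cite{Karpman,KarSha} on higher order dispersion in Kerr media. We consider it on $\T=\R/2\pi\Z$, with a damping term:
\begin{equation}\label{eq}
\begin{cases}
i\partial_tu+\partial_x^2u-\partial_x^4u+ia(x)^2u=\lambda|u|^2u,&(x,t)\in\T\times(0,\infty),\\
u(x,0)=u_0(x),&x\in\T.
\end{cases}
\end{equation}
Here $\lambda\in\R$ is fixed. We call $a\in L^\infty(\T;\R)$ \emph{admissible} if $a^2$ is bounded below by a positive constant on some nonempty open set. Our starting point is the following result of Capistrano--Filho and Cavalcante \cite[Theorem 1.2 and Section 7]{CFC}.

\begin{theoremA}
For every admissible $a$ and every $R_0>0$ there are $C,\gamma>0$ such that the solutions of \eqref{eq} with $\|u_0\|_{L^2}\leq R_0$ satisfy
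\begin{equation}\label{decay}
\|u(t)\|_{L^2}\leq Ce^{-\gamma t}\|u_0\|_{L^2},\qquad t\geq0.
\end{equation}
\end{theoremA}

\subsection{Setting of the problem}
Theorem A is proved by contradiction and gives no value for $\gamma$. Let $\gamma(a)$ be the supremum of the numbers $\gamma\geq0$ such that, for every $R_0$, estimate \eqref{decay} holds with some $C$. For a nonempty open set $\omega\subset\T$ put
\[
\Gamma(\omega)=\sup\{\gamma(a):\ a\text{ admissible},\ a=0\text{ a.e. outside }\omega\}.
\]
No bound is imposed on $\|a\|_{L^\infty}$. Thus $\Gamma(\omega)$ is the limit to which the exponent in Theorem A can be improved by designing the damping. We treat two questions.

\medskip
\noindent\textbf{Rapid stabilization problem:} For which sets $\omega$ is $\Gamma(\omega)=\infty$?

\medskip
\noindent\textbf{Small support problem:} How much of the decay rate must be lost when the measure of $\omega$ tends to zero?

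\subsection{Previous results}
Theorem A follows the strategy of Dehman, G\'erard and Lebeau \cite{DGL} and of Laurent \cite{Laurent} for the second order equation. Song, Zheng and Zhou \cite{SZZ} have since studied stabilization of 4NLS on compact manifolds. Le Balc'h and Martin \cite{LM} studied uniformity with respect to the data for the defocusing second order equation. In these works the damping is given. If general linear feedback operators are allowed, exact controllability of a linear conservative equation yields every decay rate \cite{Slemrod,Komornik}. Huang, Quan and Wang \cite{HQW} recently found the growth of the corresponding prefactor for the Schr\"odinger equation.

The design of a damping coefficient has mostly been studied for strings and beams. The decay rate is the spectral abscissa \cite{CZ,ADZ}, and Castro and Cox \cite{CC} showed that a damping distributed over a whole string can make it arbitrarily large. H\'ebrard and Henrot \cite{HH} and Privat, Tr\'elat and Zuazua \cite{PTZ} optimized over sets of given measure a spectral quantity that describes weak damping. That quantity tends to zero with the measure of the set. For beams with pointwise dampers or dissipative joints, stability is known to depend on the arithmetic of their positions \cite{Chen,Rebarber,AT}.

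For \eqref{eq}, even with $\lambda=0$, we know of no earlier upper bound on $\gamma(a)$ that is independent of the size of $a$, and of no lower bound that is independent of the measure of $\omega$.

\subsection{Notations and main results}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product of $L^2$, and set
\[
H=\partial_x^4-\partial_x^2,\qquad q(u,v)=\langle u'',v''\rangle+\langle u',v'\rangle,\qquad p_k=k^4+k^2 .
\]
We abbreviate $q(u)=q(u,u)$, and likewise for other forms. We also write $\alpha=a^2$, $A_a=H-i\alpha$ and $S(t)=e^{-itA_a}$.

The first result says that one undamped arc limits the decay rate, whatever is done elsewhere.

\begin{theorem}\label{T1}
There is an absolute constant $C$ such that, if an admissible $a$ vanishes on disjoint open arcs of lengths $\ell_1,\ell_2,\dots$, then
\[
\gamma(a)\leq C\Big(\sum_i\ell_i^4\Big)^{-4/3}.
\]
\end{theorem}

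Let $\Gamma_n(\eps)$ be the supremum of $\Gamma(\omega)$ over the unions $\omega$ of at most $n$ open arcs of total length at most $\eps$. To describe $\Gamma_1$, let $\mu$ be the unique zero in $(0,2)$ of
\[
G(\xi)=\sum_{k\in\Z}\frac1{p_k-\xi},\qquad\text{and put}\qquad c_*=\big(2G'(\mu)\big)^{-1/2}.
\]
Numerically, $\mu\approx0.6265$ and $c_*\approx0.372$. These values are not used in the proofs.

\begin{theorem}\label{T2}
We have $\Gamma_1(\eps)=(c_*+o(1))\eps$ as $\eps\to0$. Moreover, if admissible functions $a_\eps$ vanish outside $(-\eps/2,\eps/2)$ and $\gamma(a_\eps)/\eps\to c_*$, then
\begin{equation}\label{optimal}
\eps^2a_\eps(\eps y)^2\,dy\rightharpoonup2\pi c_*\,(\delta_{-1/2}+\delta_{1/2})
\end{equation}
as measures on $[-1/2,1/2]$.
\end{theorem}

As soon as a second arc is allowed, the measure of $\omega$ ceases to matter.

\begin{theorem}\label{T3}
There are absolute constants $c,C>0$ such that
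\[
cn^4\leq\Gamma_n(\eps)\leq Cn^4\qquad\text{for all }n\geq2\text{ and }0<\eps\leq\pi.
\]
The lower bound is given by explicit dampings for which $\|S(t)\|\leq e^{\pi/2}e^{-cn^4t}$. Furthermore, a nonempty open set $\omega$ satisfies $\Gamma(\omega)=\infty$ if and only if it is dense.
\end{theorem}

Finally, we prescribe the positions of the arcs. For a finite set $X\subset\T$, let $X_\eps$ be its open $\eps$-neighborhood and let $\Gamma_0(X)=\inf_{\eps>0}\Gamma(X_\eps)$.

\begin{theorem}\label{T4}
{\rm(i)} The set of $L\in(0,2\pi)$ such that $\Gamma_0(\{0,L\})>0$ has Lebesgue measure zero and Hausdorff dimension one.

{\rm(ii)} For almost every $(x_1,x_2,x_3)\in\T^3$ we have $\Gamma_0(\{x_1,x_2,x_3\})>0$.
\end{theorem}

\begin{remark}
The upper bounds remain valid if \eqref{decay} is required only for one, arbitrarily small, $R_0$. In the lower bounds, the constant $C$ of the nonlinear estimate \eqref{decay} may depend on $a$ and $R_0$. We do not determine the order of $\Gamma_n(\eps)$ as $\eps\to2\pi$.
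\end{remark}

The mechanism behind these results is the following. A very strong damping on a short arc pins the solution there, and the pinning dissipates almost nothing. For a fourth order operator the solution still has a slope at the pin, and the second moment of $a^2$ acts on this slope. The arc thus becomes a hinge with rotational friction. One hinge leaves the symmetric modes undamped, while two well placed hinges damp every mode. For the second order equation there is no such effect, and Theorem \ref{T3} fails (Proposition \ref{second}).

Since $C$ in \eqref{decay} is arbitrary and $A_a$ is not normal, upper bounds require true eigenvalues rather than quasimodes. We find them with Lidskii's trace formula. The use of sectoriality and Schatten classes to produce eigenvalues is classical; see \cite{AH}. The height $\delta^{-3}$ that we use on arcs of length $2\delta$ is the scaling by which Fabre \cite{Fabre} recovered a normal derivative from a thin observation layer. Step 3 in the proof of Theorem \ref{T2} is inspired by Krenk's observation \cite{Krenk} that the eigenvalues of a cable with a damper move approximately on semicircles.

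The paper is organized as follows. Section \ref{sec2} reduces the problem to the spectrum and proves Theorem \ref{T1}. Section \ref{sec3} describes the limits of concentrating dampings. Theorem \ref{T2} is proved in Section \ref{sec4}. Section \ref{sec5} contains a resolvent estimate that is uniform in the length of the arcs. Theorems \ref{T3} and \ref{T4} are proved in Section \ref{sec6}.

\section{Linear estimates}\label{sec2}

We need a class of operators that contains $A_a$ and its singular limits. Let $V$ be a closed subspace of $H^2(\T)$ that is dense in $L^2$, with norm $\|v\|_V^2=q(v)+\|v\|^2$. Let $Q$ be a bounded nonnegative Hermitian form on $V$. We denote by $A$ the operator associated with $q-iQ$, and by $A^0$ the self-adjoint operator associated with $q$ on $V$. Both have compact resolvent. The choice $V=H^2$ and $Q(v)=\int\alpha|v|^2$ gives $A=A_a$ and $A^0=H$.

If $Au=zu$ and $\|u\|=1$, then $z=q(u)-iQ(u)$. We list the eigenvalues as $z_j=\xi_j-i\gamma_j$, $j\geq1$, with algebraic multiplicity and with $|z_j+1|$ nondecreasing. We put $\sigma(A)=\inf_j\gamma_j$.

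\subsection{Reduction to the spectrum}

\begin{proposition}\label{reduction}
Let $a$ be admissible, and let $\bar\alpha$ be the mean value of $a^2$.
\begin{itemize}
\item[(i)] If \eqref{decay} holds for one $R_0>0$, then $\gamma\leq\sigma(A_a)$. In particular $\gamma(a)\leq\sigma(A_a)$.
\item[(ii)] If $\|S(t)\|\leq Ce^{-gt}$ for $t\geq0$, with $g>0$, then $\gamma(a)\geq g$.
\item[(iii)] We have $\gamma(a)\geq\min\{\sigma(A_a),\bar\alpha\}$.
\end{itemize}
\end{proposition}

\begin{proof}
By \cite[Lemma 2.1, Theorem 3.1 and Proposition 3.2]{CFC}, the solutions of \eqref{eq} with $\|u_0\|\leq1$ satisfy $\|u\|_{L^4(\T\times(0,T))}\leq C_T\|u_0\|$. This includes the case $\lambda=0$, so the same bound holds for $S(t)^*f=\overline{S(t)\bar f}$. We pair Duhamel's formula with $f$ and use H\"older's inequality to get
\begin{equation}\label{linearize}
\|u(T)-S(T)u_0\|\leq C_T\|u_0\|^3,\qquad\|u_0\|\leq1.
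\end{equation}
If \eqref{decay} holds, apply it to $\delta u_0$ and let $\delta\to0$. This gives $\|S(t)\|\leq Ce^{-\gamma t}$, and (i) follows.

For (ii), let $0<g'<g$ and fix $T$ with $\|S(T)\|\leq\frac12e^{-g'T}$. By \eqref{linearize}, $\|u(T)\|\leq e^{-g'T}\|u_0\|$ for $u_0$ in a small ball. By Theorem A, all solutions with $\|u_0\|\leq R_0$ enter this ball within a fixed time. Since $\|u(t)\|$ is nonincreasing, iteration gives \eqref{decay} with $\gamma=g'$.

For (iii), let $0<g<\min\{\sigma(A_a),\bar\alpha\}$. By (ii) and the Gearhart--Pr\"uss theorem \cite{Pruss}, it suffices to bound $(A_a-z)^{-1}$ uniformly on $\Im z\geq-g$. If this fails, there are sequences of points $z$ in this half-plane and of unit vectors $u$ with $(A_a-z)u\to0$. Then $z=q(u)-i\int\alpha|u|^2+o(1)$. The half-plane contains no eigenvalue, so $\Re z\to+\infty$. Now $(H-\Re z)u$ is bounded and $p_{k+1}-p_k\to\infty$. Hence $u=c_+e^{ikx}+c_-e^{-ikx}+o(1)$ in $L^2$, with $k\to\infty$. The Riemann--Lebesgue lemma gives $\Im z\to-\bar\alpha<-g$, a contradiction.
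\end{proof}

\subsection{Trace estimates}
We use two facts about a trace class operator with eigenvalues $\lambda_j$, ordered by decreasing modulus, and singular values $s_j$; see \cite{Simon}. The first is Weyl's inequality $\prod_{i\leq j}|\lambda_i|\leq\prod_{i\leq j}s_i$. The second is Lidskii's theorem that the trace equals $\sum_j\lambda_j$.

\begin{lemma}\label{trace}
The resolvent of $A$ is of trace class, and
\begin{equation}\label{weyl}
\tr(A-\zeta)^{-1}=\sum_j\frac1{z_j-\zeta},\qquad|z_j+1|\geq cj^4,
\end{equation}
where $c>0$ is independent of $V$ and $Q$. Put $h(\zeta)=\Im\tr(A-\zeta)^{-1}$. If $\sigma(A)>0$, $A^0w=\xi w$ and $\|w\|=1$, then
\begin{equation}\label{sumrule}
Q(w)\,h(\xi)\geq1.
\end{equation}
\end{lemma}

\begin{proof}
Let $J:V\to L^2$ be the embedding, and let $B$ be the self-adjoint operator on $V$ that represents $Q$. Then $(A+1)^{-1}=J(1-iB)^{-1}J^*$, and the middle factor is a contraction. By the min-max principle $s_j(J)\leq Cj^{-2}$, so $s_j((A+1)^{-1})\leq Cj^{-4}$. The theorems of Weyl and Lidskii, with $j!\geq(j/e)^j$, give \eqref{weyl}.

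For $f\in L^2$ and $u=(A-\xi)^{-1}f$ we have $\Im\langle u,f\rangle=Q(u)\geq0$. Take $f=w$. Computing the trace in an orthonormal basis that contains $w$, we get $Q(u)\leq h(\xi)$. On the other hand,
\[
1=\langle(A-\xi)u,w\rangle=-iQ(u,w),
\]
so that $1\leq Q(u)Q(w)$.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
Let $A=A_a$ and $\sigma=\sigma(A)$, which we may assume positive. Choose a smooth $v_i$ supported in the $i$-th arc, with $\|v_i\|=1$ and $\|v_i\|_V^2\leq C\ell_i^{-4}$. Let $u_i=(A+1)^{-1}v_i$. Since $\alpha v_i=0$,
\[
1=q(u_i,v_i)+\langle u_i,v_i\rangle\leq\|u_i\|_V\|v_i\|_V .
\]
Hence $\Re\langle u_i,v_i\rangle=\|u_i\|_V^2\geq c\ell_i^4$. The $v_i$ are orthonormal and $(A+1)^{-1}$ has nonnegative real part. Therefore \eqref{weyl} gives
\[
c\sum_i\ell_i^4\leq\Re\tr(A+1)^{-1}\leq\sum_j\min\{\sigma^{-1},Cj^{-4}\}\leq C\sigma^{-3/4}.
\]
We conclude by Proposition \ref{reduction}(i).\qed

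\section{Concentration of the damping}\label{sec3}

Fix a finite set $X\subset\T$. Consider a sequence $\eps\to0$ and bounded functions $\alpha_\eps\geq0$ that vanish outside $X_\eps$. For $x\in X$, with all integrals taken over $(x-\eps,x+\eps)$, define
\[
m_{x,\eps}=\int\alpha_\eps,\qquad\tau_{x,\eps}=\min_y\int\alpha_\eps(s)(s-y)^2\,ds .
\]
After extraction, these numbers have limits $m_x,\tau_x\in[0,\infty]$. Note that $\tau_x=0$ if $m_x<\infty$. Let $A_\infty$ and $A^0_\infty$ be the operators of Section \ref{sec2} for
\begin{gather*}
V=\{v\in H^2:\ v(x)=0\text{ if }m_x=\infty,\ \ v'(x)=0\text{ if }\tau_x=\infty\},\\
Q(v)=\sum_{m_x<\infty}m_x|v(x)|^2+\sum_{\tau_x<\infty}\tau_x|v'(x)|^2 .
\end{gather*}

\begin{lemma}\label{limit}
Let $A_\eps=H-i\alpha_\eps$. Then $(A_\eps+1)^{-1}\to(A_\infty+1)^{-1}$ in operator norm. Every eigenvalue of $A_\infty$ is a limit of eigenvalues of $A_\eps$. If eigenvalues of $A_\eps$ converge to $z$, then a subsequence of corresponding normalized eigenfunctions converges in $C^1$ to an eigenfunction of $A_\infty$ with eigenvalue $z$.
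\end{lemma}

\begin{proof}
Work near one point $x\in X$, drop the indices, and suppose $m>0$. Let $[u]=m^{-1}\int\alpha u$. Then
\[
\int\alpha u\bar v=m[u]\overline{[v]}+\frac1{2m}\iint\alpha(s)\alpha(s')\big(u(s)-u(s')\big)\overline{\big(v(s)-v(s')\big)}\,ds\,ds'.
\]
For $u(s)=v(s)=s$, the last term equals $\tau$. So if $u_\eps\to u$ and $v_\eps\to v$ in $C^1$, then $[u_\eps]\to u(x)$, $[v_\eps]\to v(x)$ and
\begin{equation}\label{variance}
\int\alpha u_\eps\bar v_\eps=m[u_\eps]\overline{[v_\eps]}+\tau\big(u'(x)\overline{v'(x)}+o(1)\big).
\end{equation}

Let $f_\eps\rightharpoonup f$ in $L^2$ and $u_\eps=(A_\eps+1)^{-1}f_\eps$. Both $\|u_\eps\|_{H^2}$ and $\int\alpha_\eps|u_\eps|^2$ are bounded. Thus a subsequence converges, weakly in $H^2$ and strongly in $C^1$, to some $u$. By \eqref{variance}, $u\in V$.

Take $v\in V$ that vanishes near the points with $\tau_x=\infty$. Such functions are dense in $V$. Near each point with $m_x=\infty$ and $\tau_x<\infty$, subtract from $v$ the function $[v]\chi_x$, where $\chi_x$ is a fixed cutoff equal to $1$ near $x$ and to $0$ near the other points of $X$. This produces $v_\eps\to v$ in $H^2$, and \eqref{variance} gives $\int_\T\alpha_\eps u_\eps\bar v_\eps\to Q(u,v)$. Testing the equation of $u_\eps$ with $v_\eps$, we find $u=(A_\infty+1)^{-1}f$.

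Since $(A_\infty+1)^{-1}$ is compact and the weakly convergent sequence $f_\eps$ is arbitrary, the resolvents converge in norm. The second assertion follows from the convergence of the Riesz projections. The third follows by taking for $f_\eps$ the normalized eigenfunctions.
\end{proof}

\begin{lemma}\label{weak}
If $A_\infty^0$ has normalized eigenfunctions $w$ with $Q(w)$ arbitrarily small, then $\sigma(A_\eps)\to0$.
\end{lemma}

\begin{proof}
By Lemma \ref{limit} it suffices to prove that $\sigma(A_\infty)=0$. Suppose not, and fix $0<y\leq\sigma(A_\infty)$. Apply Lemma \ref{trace} to $A_\infty$. Since $\gamma_j+y\leq2\gamma_j$, for $\xi\in\R$ we have
\[
h(\xi)=\sum_j\frac{\gamma_j}{(\xi_j-\xi)^2+\gamma_j^2}\leq2\sum_j\frac{\gamma_j+y}{(\xi_j-\xi)^2+(\gamma_j+y)^2}=2h(\xi+iy).
\]
For $\zeta=\xi+iy$, the operator $(A_\infty-\zeta)^{-1}-(H-\zeta)^{-1}$ has norm at most $2/y$. Its range consists of solutions of $(H-\zeta)w=0$ on $\T\setminus X$, so its rank is at most $4|X|$. Therefore
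\[
h(\xi+iy)\leq\frac{8|X|}y+\sum_{k\in\Z}\frac y{(p_k-\xi)^2+y^2}.
\]
The right side is bounded uniformly in $\xi$, because the $p_k$ are integers of multiplicity at most two. By \eqref{sumrule}, $Q(w)$ is bounded below, a contradiction.
\end{proof}

We can now see that Theorem \ref{T3} depends on the fourth order term.

\begin{proposition}\label{second}
Fix $n$, and let $\alpha_\eps\geq0$ be bounded functions that vanish outside at most $n$ arcs of total length $\eps\to0$. Then $-\partial_x^2-i\alpha_\eps$ has eigenvalues whose imaginary parts tend to zero.
\end{proposition}

\begin{proof}
We may argue along subsequences. Thus we assume that the arcs shrink to a finite set $X$ and that the masses $m_x$ exist. Lemmas \ref{trace}, \ref{limit} and \ref{weak} hold for $-\partial_x^2$, with $j^2$, $H^1$ and $C^0$ in place of $j^4$, $H^2$ and $C^1$, and with all the terms involving $\tau_x$ removed. Indeed, the only change in the proofs is that the test functions in Lemma \ref{limit} may now be taken to vanish near every point with $m_x=\infty$.

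If there is no such point, $A^0_\infty$ has the eigenfunctions $\sin js$. Otherwise, let $(x,x+L)$ be a component of the complement of these points. Then $A^0_\infty$ has the eigenfunctions $\sin(j\pi(s-x)/L)$ on this arc, extended by zero. By Dirichlet's simultaneous approximation theorem, suitable $j\geq1$ make these functions arbitrarily small on $X$. Lemma \ref{weak} applies.
\end{proof}

\section{Stabilization from one arc}\label{sec4}

\subsection{An auxiliary lemma}
Let $H_0$ be the self-adjoint operator associated with $q$ on $V_0=\{v\in H^2:v(0)=0\}$. Its eigenfunctions are the nonzero solutions of
\begin{equation}\label{hinge}
(H-\xi)w=F\delta_0,\qquad w(0)=0,\qquad F\in\mathbb C.
\end{equation}
If $F=0$, then $w$ is a multiple of $\sin kx$ with $k\geq1$. If $F\neq0$, then
\[
w=\frac F{2\pi}\sum_{k\in\Z}\frac{e^{ikx}}{p_k-\xi},\qquad G(\xi)=0,\qquad\|w\|^2=\frac{|F|^2G'(\xi)}{2\pi}.
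\]
The function $G$ is positive for $\xi<0$ and has exactly one zero between consecutive poles. So the eigenvalues of $H_0$ are simple, and the first two are $\mu$ and $2$. Let $\varphi$ be the normalized ground state whose force $F=F_*$ is positive. It is real, even and of class $C^2$, and
\[
\varphi(0)=\varphi'(0)=0,\qquad F_*^2=4\pi c_*^2.
\]
The second normalized eigenfunction is $\psi=\pi^{-1/2}\sin x$.

\begin{lemma}\label{numbers}
We have $c_*>\mu/\pi$. Every normalized solution of \eqref{hinge} with $F\neq0$ has $|F|\geq F_*$.
\end{lemma}

\begin{proof}
Since $\sum_{k\geq1}(p_k-\mu)^{-1}=1/(2\mu)$, we have $G'(\mu)\leq\mu^{-2}+2(2\mu)^{-2}$. Hence $c_*\geq\mu/\sqrt3>\mu/\pi$.

Let $\xi\in(p_j,p_{j+1})$, $j\geq1$, be another zero of $G$. The positive terms of $G(\xi)$ and the moduli of its negative terms have the same sum $P$. Note that $p_k-p_{k-1}=2k^3+2(k-1)^3$. If $\xi$ lies in the upper half of the interval, the negative terms give $P\leq(2j+1)/(j+1)^3<1/2$. If it lies in the lower half, the positive terms give $P\leq2\sum_{k\geq2}k^{-3}<1/2$. Thus
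\[
G'(\xi)\leq2P^2<\tfrac12<2(2-\mu)^{-2}<G'(\mu).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T2}}
All limits are taken along sequences $\eps\to0$, and we pass to subsequences freely. We use Section \ref{sec3} with $X=\{0\}$, and write $m=m_{0,\eps}$, $\tau=\tau_{0,\eps}$ and $\sigma=\sigma(A_\eps)$.

\medskip
\noindent\textit{\textbf{Step 1.} The construction.}
Let $\rho$ be an even continuous probability density supported in $(-1/2,1/2)$, with variance $s^2$. Put
\[
M=2\pi c_*/s,\qquad\alpha(x)=M\eps^{-2}\rho(x/\eps).
\]
Then $m=M/\eps$, $\tau=Ms^2\eps$ and $A_\infty=H_0$. We claim that $\sigma\geq(2sc_*-o(1))\eps$.

It suffices to consider eigenvalues $z$ with $g:=-\Im z\leq c_*\eps$. We may choose the normalized eigenfunction $u$ even or odd. Then
\begin{equation}\label{small}
\int\rho(y)|u(\eps y)|^2dy=\frac gm=O(\eps^2),\qquad\|\alpha u\|_{L^1}\leq\sqrt{mg}=O(1).
\end{equation}
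Since $(H-z)u=i\alpha u$, the Fourier coefficients of $u$ are $O(|p_k-z|^{-1})$.

Suppose that $\Re z\to\infty$, and let $p_j$, $j\geq0$, be closest to $\Re z$. For $|k|\neq j$,
\[
|p_k-z|\geq\tfrac12|p_k-p_j|\geq c\,\big||k|-j\big|\,(|k|+j)^3 .
\]
Hence $u=b\cos jx+r$ or $u=b\sin jx+r$, with $r\to0$ in $C^1$ and $|b|\to\pi^{-1/2}$. The even case contradicts \eqref{small}, because $\inf_\theta\int\rho(y)\cos^2(\theta y)\,dy>0$. In the odd case $r(\eps y)=o(\eps)$, while
\[
\int\rho(y)\sin^2(j\eps y)\,dy\geq c\min\{1,j\eps\}^2 .
\]
As $j\to\infty$, this also contradicts \eqref{small}.

So $z$ is bounded. By Lemma \ref{limit}, $z\to\xi$ and $u\to w$ in $C^1$, where $w$ is a normalized solution of \eqref{hinge}. If $F=0$, then $|w'(0)|^2\geq1/\pi$, and \eqref{variance} gives
\[
g\geq(1-o(1))\tau/\pi=(2sc_*-o(1))\eps .
\]
If $F\neq0$, integrate the equations of $u$ and $w$ over $\T$. We get $i\int\alpha u=-z\int u\to-\xi\int w=F$. By Lemma \ref{numbers},
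\[
g\geq\frac1m\Big|\int\alpha u\Big|^2\geq\frac{F_*^2-o(1)}m=(2sc_*-o(1))\eps .
\]
This proves the claim. Since $\bar\alpha\to\infty$ and $s$ may be arbitrarily close to $1/2$, Proposition \ref{reduction}(iii) gives $\liminf\Gamma_1(\eps)/\eps\geq c_*$.

\medskip
\noindent\textit{\textbf{Step 2.} An eigenvalue near $\mu$.}
Now let $\alpha$ be any damping that vanishes outside $I=[-\eps/2,\eps/2]$ and has $\sigma\geq(c_*-o(1))\eps$. By Proposition \ref{reduction}(i), it remains to prove that $\sigma\leq(c_*+o(1))\eps$ and that \eqref{optimal} holds.

By \eqref{weyl}, $h(2)\leq\sum_j|z_j-2|^{-1}\leq C(1+\sigma^{-1})\leq C/\eps$. Also $\int\alpha\psi^2\leq m\eps^2$. So \eqref{sumrule} gives $m\eps\geq c$, and $m\to\infty$.

Whatever the limit of $\tau$, the function $\varphi$ is then an eigenfunction of $A_\infty$ with eigenvalue $\mu$. Hence $A_\eps$ has an eigenvalue $z\to\mu$, with a normalized eigenfunction $u$. Any limit of $u$ lies in $V_0$ and has energy at most $\mu$. After a change of phase, therefore, $u\to\varphi$. Put $g=-\Im z=\int\alpha|u|^2\geq\sigma$, and choose $x_0\in I$ with
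\begin{equation}\label{x0}
|u(x_0)|^2\leq g/m .
\end{equation}

\medskip
\noindent\textit{\textbf{Step 3.} The product $m\eps$ is bounded.}
Suppose that $m\eps\to\infty$. Then $mg\to\infty$, so $u(x_0)=o(g)$ by \eqref{x0}. Compress $\varphi$ affinely from $(0,2\pi)$ to $(\eps/2,2\pi-\eps/2)$, extend it by zero, and normalize it. This gives $v\in H^2$ with $v=0$ on $I$ and $v\to\varphi$ in $L^2$. For the form $q_\mu=q-\mu\langle\cdot,\cdot\rangle$ we have
\[
q_\mu(v)\leq\Big(\big(1-\tfrac\eps{2\pi}\big)^{-4}-1\Big)\mu=\Big(\frac{2\mu}\pi+o(1)\Big)\eps .
\]
Let $\tilde u=u-u(x_0)$ and $\zeta=z-\mu$, so that $|\zeta|\geq g$. Since $\alpha v=0$, we have $q(u,v)=z\langle u,v\rangle$. Hence
\[
q_\mu(\tilde u,v)=(1+o(1))\zeta,\qquad q_\mu(\tilde u)=\Re\zeta+o(|\zeta|).
\]
By translation invariance, $q_\mu$ is nonnegative on the functions that vanish at $x_0$. The Cauchy--Schwarz inequality yields
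\[
(1-o(1))|\zeta|^2\leq\big(\Re\zeta+o(|\zeta|)\big)\,q_\mu(v).
\]
Multiply by $g/|\zeta|^2$ and use $g\Re\zeta\leq|\zeta|^2/2$. We obtain $\sigma\leq g\leq(\mu/\pi+o(1))\eps$. This contradicts Lemma \ref{numbers}.

\medskip
\noindent\textit{\textbf{Step 4.} Two competing modes.}
Now $\tau\leq m\eps^2/4\to0$, so $A_\infty=H_0$. Test the equation of $u$ with $\varphi_0=\varphi(\cdot-x_0)$:
\[
(z-\mu)\langle u,\varphi_0\rangle=F_*u(x_0)-i\int\alpha u\varphi_0 .
\]
We have $\varphi_0=O(\eps^2)$ on $I$. With \eqref{x0}, this gives
\[
(1-o(1))g\leq(F_*+Cm\eps^2)\sqrt{g/m}.
\]

By Lemma \ref{limit}, $A_\eps$ also has an eigenvalue $z_1\to2$, with a normalized eigenfunction $u_1\to\psi$. Put $g_1=-\Im z_1$. Let $y$ be the barycenter of $\alpha$ and let $\psi_y=\psi(\cdot-y)$. Then
\[
(z_1-2)\langle u_1,\psi_y\rangle=-i\int\alpha u_1\psi_y,\qquad\int\alpha\psi_y^2\leq\frac\tau\pi .
\]
Thus $(1-o(1))g_1\leq\sqrt{g_1\tau/\pi}$. Altogether,
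\[
\sigma\leq(1+o(1))\min\Big\{\frac{4\pi c_*^2}m,\ \frac\tau\pi\Big\},\qquad\tau\leq\frac{m\eps^2}4 .
\]
The geometric mean of the two terms is at most $c_*\eps$, so $\sigma\leq(c_*+o(1))\eps$.

Since we assumed the reverse inequality, these bounds force $m\eps\to4\pi c_*$ and $\tau/(m\eps^2)\to1/4$. The only probability measure on $[-1/2,1/2]$ with variance $1/4$ is $\frac12(\delta_{-1/2}+\delta_{1/2})$. This proves \eqref{optimal}.\qed

\section{A uniform resolvent estimate}\label{sec5}

To allow rescaling, we consider $P=\partial_x^4-\beta\partial_x^2$ on $\R$, with $\beta$ in a compact set $\mathcal B\subset[0,\infty)$. For $z>0$ define $\kappa,\nu>0$ by $z=\kappa^4+\beta\kappa^2$ and $\nu^2=\kappa^2+\beta$. Then
\[
P-z=(\partial_x^2+\kappa^2)(\partial_x^2-\nu^2).
\]
A \emph{clamped eigenvalue} for the length $L$ is an eigenvalue of $P$ on $(0,L)$ with $w=w'=0$ at both ends.

Let $X\subset\R$ be a discrete set of period $\Lambda$. We call the components of $\R\setminus X$ \emph{spans}. Let $L_1,\dots,L_r$ be the lengths of the spans in one period. We assume:
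\begin{itemize}
\item[(N1)] For each $\beta\in\mathcal B$, no number is a clamped eigenvalue for all the lengths $L_i$.
\item[(N2)] $\liminf_{\kappa\to\infty}\kappa\max_i|\cos\kappa L_i|>0$.
\end{itemize}
Let $\alpha_\delta=\delta^{-3}$ on the $\delta$-neighborhood of $X$, and $\alpha_\delta=0$ elsewhere.

\begin{proposition}\label{resolvent}
Under {\rm(N1)} and {\rm(N2)} there are $\delta_0,C>0$, depending only on $X$ and $\mathcal B$, such that
\[
\|u\|_{L^2(0,\Lambda)}\leq C\|(P-i\alpha_\delta-z)u\|_{L^2(0,\Lambda)}
\]
for all $0<\delta\leq\delta_0$, $\beta\in\mathcal B$ and $z,\theta\in\R$, and all $u\in H^4_{\rm loc}(\R)$ with $u(x+\Lambda)=e^{i\theta}u(x)$.
\end{proposition}

We first treat a single undamped span. For $z\geq-1$ put $K=(2+z)^{1/4}\geq1$. For $w\in H^4(0,L)$ define
\begin{gather*}
N(w)=\max_{0\leq j\leq3}K^{-j}\|w^{(j)}\|_{L^\infty},\\
b(w)=\sum_{x\in\{0,L\}}\big(|w(x)|+K^{-1}|w'(x)|\big)+K^{-3}\|(P-z)w\|_{L^2}.
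\end{gather*}
The implicit constants in this section depend only on $X$ and $\mathcal B$.

\begin{lemma}\label{span}
Let $z\geq-1$ and $\beta\in\mathcal B$.
\begin{itemize}
\item[(i)] For each $L=L_i$ we have $N(w)\lesssim b(w)+K^{-2}|w''(0)|$ for all $w$.
\item[(ii)] For at least one $L=L_i$ we have $N(w)\lesssim Kb(w)$ for all $w$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z\geq z_0$, with $z_0$ large. The operator $P-z$ has the fundamental solution
\[
-\frac1{2(\kappa^2+\nu^2)}\Big(\frac{e^{-\nu|x|}}\nu+\frac{\sin\kappa|x|}\kappa\Big),
\]
whose $j$-th derivative is $O(K^{j-3})$ for $j\leq3$. Subtracting its convolution with $(P-z)w$, we may assume that
\[
w=c_1\cos\kappa x+c_2\sin\kappa x+c_3e^{-\nu x}+c_4e^{-\nu(L-x)} .
\]
Then $N(w)\lesssim|c|:=\max_j|c_j|$. We have $\nu/\kappa=1+O(K^{-2})$. So, up to errors $O(K^{-2}|c|)$,
\begin{gather*}
w(0)=c_1+c_3,\qquad\kappa^{-1}w'(0)=c_2-c_3,\qquad\kappa^{-2}w''(0)=c_3-c_1,\\
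w(L)=c_1\cos\kappa L+c_2\sin\kappa L+c_4,\\
\kappa^{-1}w'(L)=-c_1\sin\kappa L+c_2\cos\kappa L+c_4 .
\end{gather*}
It follows that $|c|\lesssim|c_1|+b(w)$. It also follows that, up to errors $O(b(w)+K^{-2}|c|)$,
\[
c_2=c_3=-c_1,\qquad\kappa^{-2}w''(0)=-2c_1,\qquad c_1\cos\kappa L=0.
\]
This gives (i). It gives (ii) for the length with $|\cos\kappa L_i|\gtrsim K^{-1}$ provided by (N2).

For $-1\leq z\leq z_0$, we reduce to $(P-z)w=0$ by solving a Cauchy problem. The solution space has dimension four and $(z,\beta)$ ranges over a compact set. So it suffices to check, at each $(z,\beta)$, that the right sides vanish only for $w=0$. For (ii) this is (N1). For (i), a nonzero clamped solution has $z>0$. If also $w''(0)=0$, then $w$ is a multiple of $\nu^{-1}\sinh\nu x-\kappa^{-1}\sin\kappa x$. This function is positive at $x=L$, so $w=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{resolvent}]
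Let $f=(P-i\alpha_\delta-z)u$, and take $L^2$ norms over one period. Pairing with $u$ gives $\int_0^\Lambda\alpha_\delta|u|^2\leq\|f\|\|u\|$. It also gives $\|u\|\leq\|f\|$ if $z\leq-1$. So it suffices to prove, for $z\geq-1$, that
\begin{equation}\label{goal}
\|u\|_{L^\infty}\lesssim E:=\|\alpha_\delta^{1/2}u\|+\|f\| .
\end{equation}

\noindent\textit{\textbf{Step 1.} A damped interval, when $\delta K^2\leq1$.}
Let $I=(x-\delta,x+\delta)$ with $x\in X$. Let $N_0$ be the value of $\max_{j\leq3}K^{-j}|u^{(j)}|$ at either one of its endpoints. We claim that
\begin{equation}\label{joint}
\|u\|_{L^\infty(I)}+K^{-1}\|u'\|_{L^\infty(I)}+K^{-2}\osc_Iu''\lesssim K^{-1}E+\delta KN_0 .
\end{equation}
Put $B=\|u''\|_{L^\infty(I)}$. We have $\|u\|_{L^2(I)}\leq\delta^{3/2}E$. Comparing $u$ with its tangent line at $x$, we get
\[
\|u\|_{L^\infty(I)}+\delta\|u'\|_{L^\infty(I)}\lesssim\delta E+\delta^2B .
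\]
On $I$ the equation reads $u''''=\beta u''+(z+i\delta^{-3})u+f$, and $|z|\leq K^4\leq\delta^{-3}$. Hence $\|u''''\|_{L^1(I)}\lesssim\delta B+\delta^{-1}E$, and
\[
\osc_Iu''\leq2\delta\|u'''\|_{L^\infty(I)}\lesssim\delta K^3N_0+\delta^2B+E .
\]
Since $B\leq K^2N_0+\osc_Iu''$, for small $\delta$ we obtain $B\lesssim K^2N_0+E$. This proves \eqref{joint}.

\medskip
\noindent\textit{\textbf{Step 2.} Low frequencies: $\delta K^2\leq\eta$, with $\eta$ a small constant.}
On a span $J$, let $w_J$ be the solution of $(P-z)w_J=f$ that agrees with $u$ on the undamped part of $J$. Put $N_J=N(w_J)$. For $j\leq2$, the function $K^{-j}w_J^{(j)}$ changes by at most $\delta KN_J$ over a distance $\delta$. So \eqref{joint} gives
\[
b(w_J)\lesssim K^{-1}E+\delta KN_J .
\]
On a span given by Lemma \ref{span}(ii), we get $N_J\lesssim E+\delta K^2N_J$. Thus $N_J\lesssim E$ if $\eta$ is small.

Let $J'$ be the next span to the right, and let $x$ be the common endpoint. By \eqref{joint},
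\[
K^{-2}|w_{J'}''(x)|\lesssim N_J+E+\delta KN_{J'} .
\]
Lemma \ref{span}(i) now gives $N_{J'}\lesssim N_J+E$. After $r-1$ such steps we have covered a period. Together with \eqref{joint}, this proves \eqref{goal}. We now fix $\eta$.

\medskip
\noindent\textit{\textbf{Step 3.} High frequencies: $\delta K^2\geq\eta$.}
If $\delta_0$ is small, then $z$ is large. The function $g=(P-z)u=f+i\alpha_\delta u$ has $L^1$ norm $O(\delta^{-1}E)$ on each period. Write $u=u_1+u_2$, where
\[
u_1=\frac{u''+\kappa^2u}{\kappa^2+\nu^2},\qquad u_2=\frac{\nu^2u-u''}{\kappa^2+\nu^2}.
\]
Then $u_1''-\nu^2u_1=-(u_2''+\kappa^2u_2)=g/(\kappa^2+\nu^2)$. Since $u_1$ is bounded on $\R$, it is the convolution of the right side with $-e^{-\nu|x|}/(2\nu)$. For $u_2$ we use variation of constants. Assuming $0\in X$, we obtain on $[-\Lambda/2,\Lambda/2]$
\[
u=c_1\cos\kappa x+c_2\sin\kappa x+O(K^{-3}\delta^{-1}E).
\]
Taking the root mean square over $(-\delta,\delta)$ gives
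\[
\min\{1,\delta K\}\,(|c_1|+|c_2|)\lesssim\delta E+K^{-3}\delta^{-1}E .
\]
Because $\delta K^2\geq\eta$, both $\delta$ and $K^{-3}\delta^{-1}$ are $O(\min\{1,\delta K\})$. This proves \eqref{goal}.
\end{proof}

\section{Stabilization from several arcs}\label{sec6}

We use Wei's form of the Gearhart--Pr\"uss theorem \cite[Theorem 1.3]{Wei} for the $m$-accretive operator $iA_a$. It says that if $\|(A_a-z)u\|\geq\Psi\|u\|$ for all $z\in\R$ and $u\in H^4(\T)$, then
\begin{equation}\label{wei}
\|S(t)\|\leq e^{\pi/2-\Psi t},\qquad t\geq0.
\end{equation}

We also need the clamped eigenvalues. They are positive, and their eigenfunctions can be taken even or odd about the midpoint. The boundary conditions give, respectively,
\begin{equation}\label{clamped}
\tan\frac{\kappa L-\pi}2=\frac\kappa\nu\coth\frac{\nu L}2,\qquad\tan\frac{\kappa L}2=\frac\kappa\nu\tanh\frac{\nu L}2 .
\end{equation}

\subsection{Proof of Theorem \ref{T3}}
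If $\omega$ consists of at most $n$ arcs of total length at most $\pi$, then its complement consists of at most $n$ arcs of total length at least $\pi$. Their lengths satisfy $\sum\ell_i^4\geq\pi^4n^{-3}$. Theorem \ref{T1} gives $\Gamma_n(\eps)\leq Cn^4$.

For the lower bound take
\[
X=3\Z\cup(3\Z+1),\qquad L_1=1,\quad L_2=2,\qquad\mathcal B=[0,5].
\]
Condition (N2) holds because $\max\{|\cos\kappa|,|\cos2\kappa|\}\geq1/2$.

To check (N1), suppose that $z$ is a clamped eigenvalue for both lengths. Poincar\'e's inequality on $(0,1)$ gives $z\geq\pi^4+\beta\pi^2$, that is, $\kappa\geq\pi$. Hence $0.8\leq\kappa/\nu\leq1$ and $\tanh(\nu L_i/2)\geq0.9$. The right sides of \eqref{clamped} then lie in $(1/\sqrt3,\sqrt3)$. So both $\kappa$ and $2\kappa$ lie in $(\pi/3,2\pi/3)$ modulo $\pi$, which is impossible.

Now let $n\geq2$ and define
\[
d=\lfloor n/2\rfloor,\qquad\ell=\frac{2\pi}{3d},\qquad a(x)^2=\ell^{-4}\alpha_\delta(x/\ell).
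\]
This damping lives on $2d\leq n$ arcs of total length $8\pi\delta/3$, which is at most $\eps$ for small $\delta$. In the variable $x/\ell$, the operator $\ell^4A_a$ becomes $P-i\alpha_\delta$ with $\beta=\ell^2\leq5$, acting on functions of period $3d$. This space is the orthogonal sum of the invariant subspaces $u(\cdot+3)=e^{2\pi ij/d}u$, $0\leq j<d$. By Proposition \ref{resolvent}, \eqref{wei} holds with $\Psi=C^{-1}\ell^{-4}\geq cn^4$, for every $\delta\leq\delta_0$. Proposition \ref{reduction}(ii) gives $\gamma(a)\geq cn^4$.

Finally, if $\omega$ is not dense, then $\Gamma(\omega)<\infty$ by Theorem \ref{T1}. If $\omega$ is open and dense, finitely many translates of $\omega$ always have a common point. So $\omega$ contains a translate of the finite set $\ell X\subset\T$. For small $\delta$ it contains the support of the translated damping. Thus $\Gamma(\omega)\geq cn^4$ for every $n$.\qed

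\subsection{Proof of Theorem \ref{T4}}
Here $\beta=1$ and $\Lambda=2\pi$. By Proposition \ref{resolvent}, \eqref{wei} and Proposition \ref{reduction}(ii), conditions (N1) and (N2) imply $\Gamma_0(X)>0$.

\medskip
\noindent\textit{\textbf{Step 1.} Configurations with $\Gamma_0>0$.}
By scaling and the min-max principle, each clamped eigenvalue is strictly decreasing in $L$. For two points, with $L_1=L$ and $L_2=2\pi-L$, condition (N1) therefore fails for at most countably many $L$. For three points and a given $L_1$, it fails for at most countably many $L_2$.

Suppose that (N2) fails. Then, along a sequence $\kappa\to\infty$, each $2\kappa L_i/\pi$ is within $o(1/\kappa)$ of an integer. Hence
\[
\liminf_{j\to\infty}\ j\max_i\dist(jL_i/L_1,\Z)=0 .
\]
For three points, this confines $(L_2/L_1,L_3/L_1)$ to a null set, by the Borel--Cantelli lemma and $\sum j^{-2}<\infty$. This proves (ii). For two points, it is impossible when $L_2/L_1$ is badly approximable. Such numbers form a set of Hausdorff dimension one \cite{Jarnik}. This proves the assertion on the dimension in (i).

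\medskip
\noindent\textit{\textbf{Step 2.} Almost every pair has $\Gamma_0=0$.}
We use a theorem of Schmidt \cite[Theorem 1]{Schmidt}. Let $p$ be a nonconstant polynomial with integer coefficients, and let $I_1\supset I_2\supset\cdots$ be intervals modulo $1$ with $\sum|I_j|=\infty$. Then, for almost every $s$, we have $sp(j)\in I_j$ for infinitely many $j$.

Take $p(j)=4j-1$, $s=L_2/(4L_1)$, and intervals centered at $-1/4$ with length $1/(j\log j)$ for large $j$. We find that, for almost every $L$, the number $L/\pi$ is irrational and
\begin{equation}\label{dioph}
\frac{4j-1}{L_1}-\frac{4k-1}{L_2}=o(1/j)
\end{equation}
along a sequence of integers $j,k\to\infty$. Fix such an $L$.

By \eqref{clamped}, an interval of length $\ell$ has, for all large $j$, an even clamped mode with
\begin{equation}\label{mode}
\kappa=\frac{(4j-1)\pi}{2\ell}+O(j^{-2}),\qquad v(y)=\cos\kappa y-\cos\frac{\kappa\ell}2\,\frac{\cosh\nu y}{\cosh(\nu\ell/2)} .
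\end{equation}
Here $y$ is measured from the midpoint. As $j\to\infty$, we have $\|v\|^2\to\ell/2$ and $|v''(\pm\ell/2)|/\kappa^2\to\sqrt2$.

Consider any sequence of dampings that concentrates at $X=\{0,L\}$, and pass to a subsequence as in Section \ref{sec3}. By Lemma \ref{weak} and Proposition \ref{reduction}(i), it suffices to find normalized eigenfunctions $w$ of $A^0_\infty$ with $Q(w)$ arbitrarily small.

\medskip
\noindent\textit{\textbf{Case one:} $m_0$ and $m_L$ are finite.}
Take $w=\pi^{-1/2}\sin kx$, and note that $\liminf_k|\sin kL|=0$.

\medskip
\noindent\textit{\textbf{Case two:} exactly one of them is infinite.}
By reflection we may assume $m_0=\infty$. The modes \eqref{mode} of the interval $(0,2\pi)$ are of class $C^2$ on $\T$ and satisfy $v(0)=v'(0)=0$. So they are eigenfunctions of $A^0_\infty$, whatever $\tau_0$ is. For them,
\[
Q(v)=m_L\cos^2\big((j-\tfrac14)(L-\pi)\big)+o(1).
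\]
This has lower limit zero because $L/\pi$ is irrational.

\medskip
\noindent\textit{\textbf{Case three:} $m_0=m_L=\infty$.}
Let $v_1$ and $v_2$ be the modes \eqref{mode} of $(0,L)$ and $(L,2\pi)$, extended by zero, with the indices $j$ and $k$ of \eqref{dioph}. Their wave numbers differ by $o(1/j)$. So their eigenvalues $\xi_1$ and $\xi_2$ differ by $o(j^2)$.

Multiply $v_2$ by a constant, of modulus $1+o(1)$, so that $v=v_1+v_2$ is of class $C^2$ on $\T$. Then $v$ is in the domain of $A^0_\infty$ and $\|(A^0_\infty-\xi_1)v\|=o(j^2)\|v\|$. Hence $A^0_\infty$ has a normalized eigenfunction $w$ with eigenvalue $\xi=\xi_1+o(j^2)$. Since $w(0)=w(L)=0$, integration by parts on $(0,L)$ gives
\[
(\xi-\xi_1)\langle w,v_1\rangle=v_1''(0^+)\big(w'(L)-w'(0)\big).
\]
Therefore $w'(L)-w'(0)\to0$.

If $\tau_0$ or $\tau_L$ is infinite, one of these two slopes is zero. If both are finite, then $A^0_\infty$ commutes with the reflection $x\mapsto L-x$, which leaves $v$ invariant. We can then choose $w$ invariant too, so that $w'(L)=-w'(0)$. In either case both slopes tend to zero, and $Q(w)\to0$. This completes the proof.\qed

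\begin{thebibliography}{99}

\bibitem{AH} Almog, Y., Helffer, B. (2015). On the spectrum of non-selfadjoint Schr\"odinger operators with compact resolvent. \textit{Comm. Partial Differential Equations} 40:1441--1466.

\bibitem{ADZ} Ammari, K., Dimassi, M., Zerzeri, M. (2014). The rate at which energy decays in a viscously damped hinged Euler--Bernoulli beam. \textit{J. Differential Equations} 257:3501--3520.

\bibitem{AT} Ammari, K., Tucsnak, M. (2000). Stabilization of Bernoulli--Euler beams by means of a pointwise feedback force. \textit{SIAM J. Control Optim.} 39:1160--1181.

\bibitem{CFC} Capistrano--Filho, R. A., Cavalcante, M. (2021). Stabilization and control for the biharmonic Schr\"odinger equation. \textit{Appl. Math. Optim.} 84:103--144. Statements are numbered as in arXiv:1807.05264 (July 2018).

\bibitem{CC} Castro, C., Cox, S. J. (2001). Achieving arbitrarily large decay in the damped wave equation. \textit{SIAM J. Control Optim.} 39:1748--1755.

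\bibitem{Chen} Chen, G., Krantz, S. G., Russell, D. L., Wayne, C. E., West, H. H., Coleman, M. P. (1989). Analysis, designs, and behavior of dissipative joints for coupled beams. \textit{SIAM J. Appl. Math.} 49:1665--1693.

\bibitem{CZ} Cox, S., Zuazua, E. (1994). The rate at which energy decays in a damped string. \textit{Comm. Partial Differential Equations} 19:213--243.

\bibitem{DGL} Dehman, B., G\'erard, P., Lebeau, G. (2006). Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface. \textit{Math. Z.} 254:729--749.

\bibitem{Fabre} Fabre, C. (1992). Exact boundary controllability of the wave equation as the limit of internal controllability. \textit{SIAM J. Control Optim.} 30:1066--1086.

\bibitem{HH} H\'ebrard, P., Henrot, A. (2003). Optimal shape and position of the actuators for the stabilization of a string. \textit{Systems Control Lett.} 48:199--209.

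\bibitem{HQW} Huang, S., Quan, C., Wang, G. (2026). Asymptotic growth of optimal stabilization prefactors for the Schr\"odinger equations. arXiv:2609.28055.

\bibitem{Jarnik} Jarn\'ik, V. (1928--1929). Zur metrischen Theorie der diophantischen Approximationen. \textit{Prace Mat.-Fiz.} 36:91--106.

\bibitem{Karpman} Karpman, V. I. (1996). Stabilization of soliton instabilities by higher-order dispersion: fourth order nonlinear Schr\"odinger-type equations. \textit{Phys. Rev. E} 53:1336--1339.

\bibitem{KarSha} Karpman, V. I., Shagalov, A. G. (2000). Stability of solitons described by nonlinear Schr\"odinger-type equations with higher-order dispersion. \textit{Physica D} 144:194--210.

\bibitem{Komornik} Komornik, V. (1997). Rapid boundary stabilization of linear distributed systems. \textit{SIAM J. Control Optim.} 35:1591--1613.

\bibitem{Krenk} Krenk, S. (2000). Vibrations of a taut cable with an external damper. \textit{J. Appl. Mech.} 67:772--776.

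\bibitem{Laurent} Laurent, C. (2010). Global controllability and stabilization for the nonlinear Schr\"odinger equation on an interval. \textit{ESAIM Control Optim. Calc. Var.} 16:356--379.

\bibitem{LM} Le Balc'h, K., Martin, J. (2023). Global stabilization of the cubic defocusing nonlinear Schr\"odinger equation on the torus. arXiv:2310.10805.

\bibitem{PTZ} Privat, Y., Tr\'elat, E., Zuazua, E. (2016). Optimal observability of the multi-dimensional wave and Schr\"odinger equations in quantum ergodic domains. \textit{J. Eur. Math. Soc.} 18:1043--1111.

\bibitem{Pruss} Pr\"uss, J. (1984). On the spectrum of $C_0$-semigroups. \textit{Trans. Amer. Math. Soc.} 284:847--857.

\bibitem{Rebarber} Rebarber, R. (1995). Exponential stability of coupled beams with dissipative joints: a frequency domain approach. \textit{SIAM J. Control Optim.} 33:1--28.

\bibitem{Schmidt} Schmidt, W. M. (1964). Metrical theorems on fractional parts of sequences. \textit{Trans. Amer. Math. Soc.} 110:493--518.

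\bibitem{Simon} Simon, B. (2005). \textit{Trace Ideals and Their Applications}, 2nd ed. Providence, RI: American Mathematical Society.

\bibitem{Slemrod} Slemrod, M. (1974). A note on complete controllability and stabilizability for linear control systems in Hilbert space. \textit{SIAM J. Control} 12:500--508.

\bibitem{SZZ} Song, Y., Zheng, J., Zhou, R. (2025). Control and stabilization problem for a class of fourth-order nonlinear Schr\"odinger equation on boundaryless compact manifold. arXiv:2511.19890.

\bibitem{Wei} Wei, D. (2021). Diffusion and mixing in fluid flow via the resolvent estimate. \textit{Sci. China Math.} 64:507--518.

\end{thebibliography}
\end{document}
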